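# Reweighting Noisy Labels Before the Loss Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns samples whose binary labels have been flipped at class-conditional rates. The importance weights of Liu and Tao are non-negative and are computed without reference to the loss. We ask how accurately any weights with these two properties can reproduce clean risks when the noisy posterior lies in a convex symmetric class, and we answer two questions. The first is whether estimating the posterior can be avoided. In the worst case it cannot: for every class, the minimax error equals the estimation rate up to constants. In particular, the rate $n^{-1/4}$ of Liu and Tao is optimal. The second is what happens when almost deterministic labels are rare. If the fat-shattering dimension at scale $\alpha$ is $O(\alpha^{-q})$, and the clean posterior is within $t$ of $\{0,1\}$, but not in it, with probability $O(t^\kappa)$, then the optimal exponent of $1/n$ over all such classes is
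$$\min\Big\{\frac12,\ \frac{1+\kappa}{2+q+\kappa},\ \frac1{q+\min\{q,2\}}\Big\}.$$
This beats the estimation rate exactly when $q<2$ and $\kappa>0$. The upper bounds extend to unknown noise rates.

## 1 Introduction

A data set with unreliable labels is often corrected once and then used for many tasks. The correction should therefore work for losses and hypothesis classes that are chosen later.

Liu and Tao [1] gave such a correction for class-conditional noise. They multiply the loss of each example by a weight $\beta$, which is an explicit function of the noisy posterior $P(\hat Y|X)$. The weight does not depend on the loss, and its non-negativity preserves convexity. However, the posterior has to be estimated. For a model with Rademacher complexity $O(n^{-1/2})$, Proposition 2 of [1] gives the rate $n^{-1/4}$, whereas clean labels give $n^{-1/2}$.

It is not clear that this price must be paid. A risk is an average, so the individual weights could be inaccurate as long as their errors cancel. We therefore allow arbitrary non-negative weights, computed from the whole sample, and ask for the best possible rate.

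Points where the clean label is deterministic are called anchor points, and [1] uses them to identify the noise rates. We show that points which are nearly anchors force every weighting down to the estimation rate. When they are rare, we construct weights that are polynomially more accurate than any estimate of $\beta$, for every convex symmetric class with $q<2$. Lower bounds show that all the resulting exponents are optimal.

### 1.1 Related Works

The unbiased losses of Natarajan et al. [2] estimate each bounded risk at rate $n^{-1/2}$ with no model, but they have negative coefficients. Scott [3] estimated noise rates from anchor sets of positive mass. Reeve and Kabán [4] found minimax rates for the 0-1 risk under smoothness assumptions. The reduction of Hopkins et al. [5] and the omnipredictors of Gopalan et al. [6] handle general losses, but need the hypothesis class in advance. The guarantees we know for non-negative weights that ignore both the loss and the hypothesis class pass through the estimation error of the posterior. We know of no earlier lower bound on the rate of such weights.

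The closest statistical work is that of Bickel and Ritov [7]. They showed that a rate-optimal function estimator cannot be plugged efficiently into all bounded linear functionals. Our weights need not estimate anything, and are constrained only by their sign. Obstructions to exactly unbiased non-negative estimation were found by Keane and O'Brien [8] and by Jacob and Thiery [9]. Lemma 2 is a quantitative obstruction of this kind.

Several of our techniques are borrowed. Lemma 1 uses minimum distance estimation in the manner of Yatracos [10]. Correcting an estimate linearly by its residuals is familiar from debiased regression [11]. Lemma 3 is a variant of an idea of Milman and Pisier, that removing a few directions reduces Gaussian width [12, Chapter 9]. Theorem 3 uses Wyner's soft covering argument [13].

Section 2 states the problem and Section 3 lists the results we cite. Section 4 treats arbitrary posteriors, Section 5 treats rare near-anchors, and Section 6 treats unknown noise rates. Section 7 contains the proofs and Section 8 concludes.

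## 2 Problem Setup

Let $(X,Y)\sim D$ take values in $\mathcal X\times\{\pm1\}$, and let $\eta(x)=P(Y=+1|x)$. We observe $n\ge2$ independent copies of $(X,\hat Y)$, where the label $y$ has been flipped with probability $\rho_y$. Put $\gamma=1-\rho_{+1}-\rho_{-1}$, and assume $\rho_{+1},\rho_{-1},\gamma\ge\sigma$ for a fixed $\sigma>0$. The rates are known until Section 6.

The noisy posterior $p(x)=P(\hat Y=+1|x)=\rho_{-1}+\gamma\eta(x)$ lies in $I=[\rho_{-1},1-\rho_{+1}]$. The weight of [1] is $\beta(x,y)=b_y(p(x))$, where
$$b_{+1}(r)=\frac{r-\rho_{-1}}{\gamma r},\qquad b_{-1}(r)=\frac{1-r-\rho_{+1}}{\gamma(1-r)}.$$
We call any function $\ell:\mathcal X\times\{\pm1\}\to[0,1]$ a loss. A bounded surrogate composed with a classifier is an example. Its clean risk is $R_D(\ell)=E\ell(X,Y)=E[\beta(X,\hat Y)\ell(X,\hat Y)]$.

A *weighting* is a possibly randomized map from the noisy sample to numbers $w_1,\dots,w_n\ge0$. For a family $\mathcal P$ of distributions, define
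$$\hat R_w(\ell)=\frac1n\sum_{i=1}^n w_i\,\ell(X_i,\hat Y_i),\qquad 
\mathcal E_n(\mathcal P)=\inf_w\ \sup_{D\in\mathcal P}\ \sup_\ell\ E|\hat R_w(\ell)-R_D(\ell)|.$$

A *model* is a pointwise closed, convex, symmetric class $K$ of functions $\mathcal X\to[-1,1]$ containing the constant $1$. Let $v(\alpha)$ be the largest $N$ such that, on some $N$ points, $K$ realizes every vector of $[-\alpha,\alpha]^N$. For convex symmetric classes this is the usual fat-shattering dimension. Put
$$\alpha_n=\sup\{\alpha\in(0,1]:v(\alpha)\ge n\alpha^2\}\ \ge n^{-1/2}.$$
The model has *exponent $q$* if $v(\alpha)\le C\alpha^{-q}$ for all $\alpha\le1$. In that case $\alpha_n\le Cn^{-1/(2+q)}$.

Fix $C_0\ge4$. For $\kappa\ge0$, let $\mathcal P_\kappa(K)$ contain every $D$, with any marginal on $\mathcal X$, such that $p$ agrees almost surely with a member of $K$ and
$$P\big(0<\min\{\eta(X),1-\eta(X)\}\le t\big)\le(C_0t)^\kappa\quad\text{for all }t>0.\tag{1}$$
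Condition (1) is empty when $\kappa=0$. It never restricts the mass of exact anchors.

Our upper bounds also hold uniformly over any class $\mathcal L$ of losses, which the weighting does not know. They involve its Gaussian complexity
$$\Lambda=\sup_m\ \sup_{(x_i,y_i)_{i\le m}}\frac1{\sqrt m}\,E\sup_{\ell\in\mathcal L}\Big|\sum_{i\le m}z_i\ell(x_i,y_i)\Big|,$$
which is at most $1$ for a single loss. Twice such a uniform bound controls the excess risk of weighted empirical risk minimization.

Throughout, $z$ is a standard Gaussian vector, $|\cdot|$ is the Euclidean norm, and $L=\log(en)$. We write $Z_i=1\{\hat Y_i=+1\}$, $p_i=p(X_i)$ and $\zeta_i=Z_i-p_i$. Constants $c,C$ may change from line to line and depend only on the parameters in the assumptions. Measurability of suprema and minimizers is assumed.

## 3 Classical Tools

We use the following results. Their constants are absolute.

**(T1)** [14, Theorem 1] For any probability measure and $0<\epsilon<1$, the logarithm of the $L_2$ covering number of $K$ at radius $\epsilon$ is at most $Cv(c\epsilon)\log(2/\epsilon)$.

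**(T2)** [15, Theorem 4.4] Suppose that $M$ vectors in $[0,1]^m$ are pairwise more than $1/4$ apart in the supremum norm, and that their fat-shattering dimension at scale $c$ is at most $V$, where $1\le V\le m$. Then $\log M\le CV\log^2(em/V)$.

**(T3)** (Pisier's inequality; [12, Theorem 2.5] with John's theorem.) Let $\|\cdot\|$ be a seminorm on $\mathbb R^m$, let $f(z)\in\mathbb R^m$ be square integrable, and put $Q=E[f(z)z^\top]$. Then
$$(E\|Qz\|^2)^{1/2}\le C\log(em)\,(E\|f(z)\|^2)^{1/2}.$$

**(T4)** (Comparison and decoupling; see [16].) Let $\zeta$ have independent centered coordinates in $[-1,1]$. For any seminorm and square matrix $A$, we have $E\|\zeta\|\le CE\|z\|$ and $E\|Az\|\le\|A\|_{\rm op}E\|z\|$. For vectors $a_{ij}$ in a normed space and an independent copy $\zeta'$ of $\zeta$,
$$E\Big\|\sum_{i\ne j}a_{ij}\zeta_i\zeta_j\Big\|\le4E\Big\|\sum_{i\ne j}a_{ij}\zeta_i\zeta'_j\Big\|.$$

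## 4 Reweighting at the Estimation Rate

We first estimate the posterior at the sample points. Let $H$ contain each index independently with probability $1/2$.

**Lemma 1.** *There are estimates $\tilde p_i\in[\sigma,1-\sigma]$, using neither the noise rates nor the labels in $H$, whose errors $d_i=|\tilde p_i-p_i|$ satisfy*

*(i) $E\sum_i d_i\le Cn\alpha_n$;*

*(ii) $E\#\{i:d_i>u\}\le CL^2\max\{1,v(cu)\}/u^2$ for $1/n\le u\le1$.*

The next lemma shows that non-negativity causes bias near an anchor.

**Lemma 2.** *Let $\alpha,\pi\in(0,1]$ and $t=\sigma\alpha/4$, and let $N\ge n\pi\alpha^2$ be an integer. Suppose that $v(\alpha)\ge N+1$, or that $\pi=1$ and $v(\alpha)\ge N$. For every weighting, there are $D\in\mathcal P_0(K)$ and a loss $\ell$ with*
$$|E\hat R_w(\ell)-R_D(\ell)|\ge\pi t/100.$$
*Moreover, $\eta\in\{0,t,2t\}$ and $P(\eta>0)\le\pi$ under $D$.*

Together they give our first main result.

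**Theorem 1.** *For every model $K$ and every $n$,*
$$c\,\alpha_n\le\mathcal E_n(\mathcal P_0(K))\le C\alpha_n,$$
*where $c,C$ depend only on $\sigma$. The upper bound is attained by $w_i=b_{\hat Y_i}(\tilde p_i)$, with $\tilde p_i$ clipped to $I$. For every $\mathcal L$, these weights satisfy $E\sup_{\mathcal L}|\hat R_w-R_D|\le C(\Lambda n^{-1/2}+\alpha_n)$.*

Thus the formula of [1], with a suitable posterior estimate, is minimax optimal for every model. For example, let $K$ be generated by the constant $1$ and the unit ball of the Gaussian kernel space on $\mathbb R$. Its Rademacher complexity is $O(n^{-1/2})$, and widely spaced points give $v(\alpha)\asymp\alpha^{-2}$. Hence no weighting improves on $n^{-1/4}$.

**Remark 1.** Our lower bounds use only the non-negativity of the mass placed on each pair $(x,+1)$. They therefore also apply to soft labels, relabeling and synthetic examples.

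**Remark 2.** Up to a logarithm, they also apply to excess risk. Suppose that weighted minimization, with worst-case tie breaking, has expected excess risk at most $\epsilon\le1/2$ over every pair of losses. Normalize the weights to average one, using equal weights if all vanish. Pairing $\ell$ with the constants $R_D(\ell)\pm u$ gives $P(|\hat R_w(\ell)-R_D(\ell)|>u)\le2\epsilon/u$. Integration yields $\mathcal E_n\le2\epsilon\log(e/(2\epsilon))$.

## 5 Reweighting Beyond the Estimation Rate

If $p(x)$ is at distance $t$ from the endpoints of $I$, an estimate of $p(x)$ can fluctuate by $t$ without producing a negative weight. We spend this room on reducing bias.

### 5.1 A Linear Correction for Every Model

Given $m\le n$ points, let $G\subset\mathbb R^m$ be the restriction of $K$ to them, and put $\|y\|_*=\sup_{g\in G}\langle y,g\rangle$.

**Lemma 3.** *Let $K$ have exponent $q<2$. There is a constant $C_1$ such that, whenever $C_1L\le k\le n$, some $m\times m$ matrix $B$, depending only on $G$, $k$ and $n$, satisfies*
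$$\|B\|_{\rm op}\le1,\qquad\|B\|_F^2\le k,\qquad E\|(\mathrm{Id}-B)z\|_*\le L^C\sqrt{mk}\;k^{-1/q}.$$

### 5.2 The Weights

Put $\mathrm{gap}(r)=\min\{r-\rho_{-1},\,1-\rho_{+1}-r\}$ and $t_0=n^{-1/(2+q+\kappa)}$.

*Step 1.* Partition $H$ into $H_0=\{i\in H:\mathrm{gap}(\tilde p_i)<2t_0\}$ and the levels
$$H_t=\{i\in H:2t\le\mathrm{gap}(\tilde p_i)<4t\},\qquad t\in\{t_0,2t_0,4t_0,\dots\},\ t\le1.$$
Assign each $i\in H_0$ to the endpoint of $I$ nearer to $\tilde p_i$.

*Step 2.* For $i\in H_0$, let $U_i$ be its endpoint. For each level $t$, start from $J=H_t$, and perform the following round as long as $m=\#J\ge8C_1L^2t^{-2-q}$.

Take $B$ from Lemma 3 for the points of $J$, with $k=t^2m/(8L)$. Let $\hat g$ minimize $\|(\mathrm{Id}-B)(Z_J-g)\|_*$ over $g\in G$. For each $i\in J$ whose row of $B$ has norm at most $t/(2\sqrt L)$, set
$$U_i=\hat g_i+\sum_{j\in J\setminus\{i\}}A_{ij}(Z_j-\hat g_j),\qquad A_{ij}=\frac{B_{ij}}{1-B_{ii}}.\tag{2}$$
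Then remove these indices from $J$. Since $\|B\|_F^2\le k$, each round removes at least half of $J$. For the indices left after the last round, set $U_i=\tilde p_i$.

*Step 3.* Let $\bar U_i$ be $U_i$ clipped to $I$. Set $w_i=0$ for $i\notin H$, and
$$w_i=2\big[b_{\hat Y_i}(\tilde p_i)+b'_{\hat Y_i}(\tilde p_i)(\bar U_i-\tilde p_i)\big]\quad\text{for }i\in H.\tag{3}$$
The weights are bounded by a constant. Since $b_y$ is concave, $w_i\ge2b_{\hat Y_i}(\bar U_i)\ge0$ on $H$.

**Theorem 2.** *Let $K$ have exponent $q\in(0,2)$. For every $D\in\mathcal P_\kappa(K)$ and every $\mathcal L$, the weights (3) satisfy*
$$E\sup_{\mathcal L}|\hat R_w-R_D|\le\frac{C(1+\Lambda)}{\sqrt n}+L^C\Big(n^{-\frac{1+\kappa}{2+q+\kappa}}+n^{-\frac1{2q}}\Big).$$

If $q<\min\{1,\kappa\}$, this is the clean rate $n^{-1/2}$, with no logarithm. In contrast, (1) does not make $\beta$ easier to estimate. Assouad's lemma, applied on a shattered set with $\eta$ near $1/2$, gives mean absolute error at least $c\alpha_n$ for every $\kappa$.

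For kernel models, a better choice of $B$ is available.

**Proposition 1.** *Let $K$ lie in a ball of a reproducing kernel Hilbert space with bounded kernel. There is a weighting such that, for every $D\in\mathcal P_\kappa(K)$ and every $\mathcal L$,*
$$E\sup_{\mathcal L}|\hat R_w-R_D|\le C\Lambda n^{-1/2}+L^C\big(n^{-\frac{1+\kappa}{4+\kappa}}+n^{-1/2}\big).$$

For these models, $n^{-1/4}$ therefore improves to $n^{-1/2}$, up to logarithms, as soon as $\kappa\ge2$.

### 5.3 Optimality

**Theorem 3.** *Fix the noise rates and $\kappa\ge0$. The following hold for all large $n$.*

*(a) Every model with $v(\alpha)\ge c\alpha^{-q}$ on $(0,1]$ satisfies*
$$\mathcal E_n(\mathcal P_\kappa(K))\ge c\big(n^{-1/2}+n^{-\frac{1+\kappa}{2+q+\kappa}}\big).$$

*(b) For every $q>1$, there is a model of exponent $q$, independent of $n$, with*
$$\mathcal E_n(\mathcal P_\kappa(K))\ge c\,n^{-1/(q+\min\{q,2\})}.$$
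*This holds even if $1/4\le\eta\le3/4$.*

Hölder balls of smoothness $1/q$ on $[0,1]$ have $v(\alpha)\asymp\alpha^{-q}$. Theorems 1–3 therefore give the exponent stated in the abstract, for all $q>0$ and $\kappa\ge0$. Its extreme cases, up to logarithms, are as follows.

| Worst model of exponent $q$ | $\kappa=0$ | $\kappa\ge1$ |
|---|---|---|
| $q\le1$ | $n^{-1/(2+q)}$ | $n^{-1/2}$ |
| $1<q<2$ | $n^{-1/(2+q)}$ | $n^{-1/(2q)}$ |
| $q\ge2$ | $n^{-1/(2+q)}$ | $n^{-1/(2+q)}$ |

Part (a), applied to the Gaussian kernel example, also shows that the exponents in Proposition 1 are optimal.

## 6 Unknown Noise Rates

Liu and Tao estimate a noise rate by the minimum of the fitted posterior over the sample. We use a quantile instead, and then refine it by averaging held-out labels.

**Proposition 2.** *Suppose that $P(\eta=0)\ge a$ and $P(\eta=1)\ge a$, where $a>0$ and $\sigma$ are known. Then the upper bounds of Theorem 1, Theorem 2 and Proposition 1 can be attained without knowing the noise rates. The constants also depend on $a$.*

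## 7 Proof

### 7.1 Proof of Lemma 1

Condition on $X_1,\dots,X_n$, and let $G$ be the restriction of $K$ to these points.

*Test sets.* For $u>0$ and $0<\epsilon\le1$, we construct a family $\mathcal S(u,\epsilon)$ of index sets with
$$\log\#\mathcal S(u,\epsilon)\le CV\log^2(e/\epsilon),\qquad V=\max\{1,v(cu)\},\tag{4}$$
such that for every $\Delta\in2G$, some $S$ in the family satisfies
$$\{\Delta>u\}\subset S\subset\{\Delta>u/2\}\quad\text{outside at most }\epsilon n\text{ indices}.\tag{5}$$

Apply $\phi(s)=\min\{1,(2s/u-1)_+\}$ coordinatewise to $2G$. Among the resulting vectors, choose a maximal collection in which every two differ by more than $1/4$ at more than $\epsilon n$ indices. Let its size be $M$. By maximality, the sets $\{f>1/2\}$, for $f$ in the collection, have property (5).

With positive probability, $m=\max\{V,\lceil2\epsilon^{-1}\log M\rceil\}$ random indices separate all pairs. Since $\phi$ is monotone and $2/u$-Lipschitz, (T2) gives $\log M\le CV\log^2(em/V)$. Solving for $\log M$ gives (4).

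*The estimator.* Let $r=C_2\alpha_n$ for a large constant $C_2$, and put $u_j=2^jr$. We use the families
$$\mathcal S(u_j,\,2^{-30}3^{-j})\quad(j\ge0,\ u_j\le2),\qquad\mathcal S(2^{-j},\,1/(2n))\quad(0\le j\le\lceil\log_2n\rceil).$$
To a family $\mathcal S$ with index $j$, attach $h=\log\#\mathcal S+j+1$. The variables $\tilde Z_i=2Z_i1\{i\notin H\}$ are independent, lie in $[0,2]$, and have means $p_i$. Let $\tilde p$ minimize over $G$ the quantity
$$T(g)=\max_{\mathcal S}\ \max_{\emptyset\ne S\in\mathcal S}\frac{|\sum_{i\in S}(\tilde Z_i-g_i)|}{\sqrt{h\,\#S}}.$$
Clipping $\tilde p$ afterwards to $[\sigma,1-\sigma]$ only reduces the errors.

Hoeffding's inequality and a union bound give $P(T(p)>s)\le Ce^{-s^2/4}$. Thus $T=\max\{1,T(p)\}$ has $ET^2\le C$. The vector $\Delta=(\tilde p-p)/T$ lies in $2G$, and every test set satisfies
$$\Big|\sum_{i\in S}\Delta_i\Big|\le2\sqrt{h\,\#S}.\tag{6}$$

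*Part (ii).* It suffices to treat $u=2^{-j}$. Apply (5) to $\pm(\tilde p-p)$ with $\epsilon=1/(2n)$, so that there are no exceptional indices. Then (6) gives $\#S\le16T^2h/u^2$, and (4) finishes the proof.

*Part (i).* We claim that $\#\{|\Delta_i|>u_j\}\le3^{-j}n$ for all $j\ge0$. Otherwise, take the largest $j$ for which this fails. After changing the sign of $\Delta$ if necessary, $\#\{\Delta_i>u_j\}>3^{-j}n/2$.

Take $S$ from (5) for the first family of index $j$, and call its exceptional set $F$. Then $\#S\ge0.49\cdot3^{-j}n$. By the maximality of $j$,
$$\frac1n\sum_{i\in F}|\Delta_i|\le2^{-30}3^{-j}u_{j+20}+\sum_{l\ge j+20}3^{-l}u_{l+1}\le0.01\cdot3^{-j}u_j.$$
Hence $\sum_{i\in S}\Delta_i\ge u_j\#S/4$, and (6) gives $u_j^2\#S\le64h$.

For large $C_2$ we have $v(cu_j)\le v(2\alpha_n)\le4n\alpha_n^2$. By (4), $h\le Cn\alpha_n^2(j+1)^2$. We obtain $C_2^2(4/3)^j\le C(j+1)^2$, which is false for every $j$ once $C_2$ is large.

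The claim implies $n^{-1}\sum_i|\Delta_i|\le r+\sum_j3^{-j}u_{j+1}=7r$. Multiplying by $T$ and taking expectations proves (i). ∎

### 7.2 Proof of Lemma 2

Take shattered points $x_0,\dots,x_N$, omitting $x_0$ if $\pi=1$. For $\xi\in\{0,1,2\}^N$, put $\eta(x_0)=0$ and $\eta(x_j)=\xi_jt$. Let $\omega=1-t^2/\sigma^2=1-\alpha^2/16$.

Give $x_0$ mass $1-\pi$. Give $x_j$ mass $\omega\pi/N$ if $\xi_j=1$, and mass $\pi/N$ otherwise. The total mass lies in $[15/16,1]$, and dividing by it defines $D_\xi$. On these points $\eta$ agrees with a member of $K$. So does $p=\rho_{-1}+\gamma\eta$, because $\rho_{-1}+\gamma\le1$.

Fix $j$ and the other coordinates of $\xi$. Let $P_l(\mathbf s)$ be the probability of the noisy sample $\mathbf s$ when $\xi_j=l$. For either noisy label, its conditional probabilities $r_0,r_1,r_2$ at $x_j$ satisfy
$$r_0r_2=r_1^2-\gamma^2t^2\ge(\omega r_1)^2,$$
since $r_1\ge\sigma$. The normalizing constants for $l=0$ and $l=2$ are equal. They exceed the one for $l=1$ by a factor of at most $1+\pi\alpha^2/(15N)\le1+1/(15n)$. Therefore
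$$P_1(\mathbf s)\le2\sqrt{P_0(\mathbf s)P_2(\mathbf s)}\quad\text{for every }\mathbf s.\tag{7}$$

Let $W_j=n^{-1}\sum_iw_i1\{X_i=x_j,\hat Y_i=+1\}$. Take $\xi$ uniformly at random and put $V_l=\sum_jE[W_j1\{\xi_j=l\}]$. Since $W_j\ge0$, (7) and the Cauchy–Schwarz inequality give $V_1\le2\sqrt{V_0V_2}$.

For each $l$, consider the loss that indicates the set $\{(x_j,+1):\xi_j=l\}$. Its clean risk, averaged over $\xi$, is zero for $l=0$, at least $\pi t/4$ for $l=1$, and at most $\pi t$ for $l=2$. If all biases are at most $\epsilon$, it follows that
$$\pi t/4-\epsilon\le2\sqrt{\epsilon(\pi t+\epsilon)}.$$
This is false for $\epsilon=\pi t/100$. ∎

### 7.3 Proof of Theorem 1

The lower bound is Lemma 2 with $\pi=1$, $\alpha=\alpha_n/2$ and $N=\lceil n\alpha^2\rceil$.

The true weights are bounded, so symmetrization and contraction bound their uniform error by $C\Lambda n^{-1/2}$. The functions $b_y$ are Lipschitz on $I$. Estimating the weights therefore adds at most $Cn^{-1}\sum_id_i$, and Lemma 1(i) applies. ∎

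### 7.4 Proof of Lemma 3

Put $\epsilon=(C_1L/k)^{1/q}$, $r=\epsilon\sqrt m$ and $\lambda=r\sqrt k/2$. By convex duality,
$$\Gamma(z):=\sup_{g\in G,\ |g|\le r}\langle z,g\rangle=\min_y\{\|y\|_*+r|z-y|\}.\tag{8}$$
Since $q<2$, Dudley's entropy integral and (T1) give
$$E\Gamma(z)\le Cr\,\epsilon^{-q/2}\sqrt{\log(2/\epsilon)}\le Cr\sqrt{k/C_1}\le\lambda/2$$
for a sufficiently large $C_1\ge9$.

Let $\Pi$ be the Euclidean projection onto the closed convex set $\{\|y\|_*\le\lambda\}$. The map $u(z)=z-\Pi(z)$ is $1$-Lipschitz. With probability at least $1/2$ we have $\Gamma(z)\le\lambda$, and then (8) gives $|u(z)|\le\lambda/r=\sqrt k/2$. The Gaussian Poincaré inequality gives $\mathrm{Var}|u(z)|\le1$. A mean and a median differ by at most one standard deviation, so
$$E|u(z)|^2\le(\sqrt k/2+1)^2+1\le k.$$

Define $B=E[u(z)z^\top]$. Bessel's inequality gives $\|B\|_F^2\le k$. For unit vectors $x,y$, the Poincaré inequality gives
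$$\langle x,By\rangle=\mathrm{Cov}(\langle x,u(z)\rangle,\langle y,z\rangle)\le1.$$
Finally, $\mathrm{Id}-B=E[\Pi(z)z^\top]$ and $\|\Pi(z)\|_*\le\lambda$. Thus (T3) gives $E\|(\mathrm{Id}-B)z\|_*\le CL\lambda$, as required. ∎

### 7.5 Proof of Theorem 2

We may assume $6t_0\le\gamma$, since otherwise $n$ is bounded. Collect the coefficients in (2) into an $n\times n$ matrix $A$, with all other entries zero. Its diagonal vanishes, and its rows in $H_t$ have norm at most $t/\sqrt L$.

The matrix $A$ and the vector $\tilde p$ are determined by the features, the set $H$, and the labels outside $H$. Given these, the $\zeta_i$ with $i\in H$ are independent and centered. Hoeffding's inequality gives
$$E(|(A\zeta)_i|-t)_+\le Cn^{-2}\quad(i\in H_t),\qquad E\max_i|(A\zeta)_i|\le C,\tag{9}$$
where the expectations are conditional. Lemma 1(ii) and integration give, for $t\ge t_0$,
$$E\sum_id_i1\{d_i>t\}\le L^Ct^{-1-q},\qquad\frac1nE\sum_id_i^2\le L^Cn^{-2/(2+q)}.\tag{10}$$

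Put $\theta=\min\{1,1/(2q)\}$. We first show that
$$E\sum_{i\in H}|\bar U_i-p_i-(A\zeta)_i|\le L^C\big(nt_0^{1+\kappa}+n^{1-\theta}\big).\tag{11}$$
There are $O(L)$ levels, each with $O(L)$ rounds. Also $t^{-1-q}\le t_0^{-1-q}=nt_0^{1+\kappa}$ at every level.

*Indices in $H_0$.* If $d_i>t_0$, then $|U_i-p_i|\le3d_i$, and (10) applies. Otherwise $|U_i-p_i|=\mathrm{gap}(p_i)\le3t_0$. This error vanishes at exact anchors, so by (1) its expected total is at most $Cnt_0^{1+\kappa}$.

*Indices left after the last round.* Level $t$ leaves at most $L^Ct^{-2-q}$ indices. Each has error at most $t+d_i1\{d_i>t\}$. Their expected total is at most $L^Ct^{-1-q}$.

*Indices removed in a round.* Let $\Delta=\hat g-p_J\in2G$. Rearranging (2) gives
$$U_i=p_i+(A\zeta)_i+e_i,\qquad e_i=\frac{((\mathrm{Id}-B)\Delta)_i}{1-B_{ii}}.$$
The choice of $\hat g$ implies $\|(\mathrm{Id}-B)\Delta\|_*\le2\|(\mathrm{Id}-B)\zeta_J\|_*$. Since $B$ is a contraction,
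$$|(\mathrm{Id}-B)\Delta|^2\le2\langle(\mathrm{Id}-B)\Delta,\Delta\rangle\le8\|(\mathrm{Id}-B)\zeta_J\|_*.$$
The removed indices have $|B_{ii}|\le1/2$. By (T4), Lemma 3 and the Cauchy–Schwarz inequality, the conditional expectation of $\sum_i|e_i|$ in this round is at most
$$L^Cm\sqrt{t\,(t^2m)^{-1/q}}=L^Ctm\,(t^{2+q}m)^{-1/(2q)}\le L^Ctm\,(t^{2+q}m)^{-\theta}.\tag{12}$$

An index in $H_t$ has either $d_i>t$ or $t\le\mathrm{gap}(p_i)\le5t$. Hence
$$E\#H_t\le Cnt^\kappa+L^Ct^{-2-q}\le L^Cnt^\kappa.$$
Summing (12) over the rounds and using Jensen's inequality, level $t$ contributes at most
$$L^C(nt^{1+\kappa})^{1-\theta}(t^{-1-q})^\theta.$$
This is a power of $t$, so its maximum over $[t_0,1]$ is at an endpoint. The endpoint values are the two terms of (11).

It remains to account for clipping these indices. If $d_i\le t$, then $\mathrm{gap}(p_i)\ge t$, and in all cases $p_i\in I$. Therefore
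$$|\bar U_i-U_i|\le|e_i|+(|(A\zeta)_i|-t)_++t\,1\{d_i>t\}.$$
Together with (9) and (10), this proves (11).

*From (11) to risks.* Taylor's formula gives, for $i\in H$,
$$w_i/2=\beta(X_i,\hat Y_i)+b'_{\hat Y_i}(\tilde p_i)(A\zeta)_i+O\big(|\bar U_i-p_i-(A\zeta)_i|+d_i^2\big).$$
By (10) and (11), the remainders contribute no more than the claimed bound, uniformly in $\ell$. Here we use $2/(2+q)>1/2$.

The first term gives an i.i.d. average with mean $R_D(\ell)$. Its uniform error is at most $C\Lambda n^{-1/2}$.

In the second term, substitute $1\{\hat Y_i=y\}=P(\hat Y=y|X_i)+y\zeta_i$. For each $y$, it suffices to bound
$$E\sup_{\mathcal L}\Big|\sum_ic_i\ell(X_i,y)(A\zeta)_i\Big|\quad\text{and}\quad E\sup_{\mathcal L}\Big|\sum_ic_i\ell(X_i,y)\zeta_i(A\zeta)_i\Big|$$
by $C\Lambda\sqrt n$, where the $c_i$ are bounded and conditionally fixed.

For the first expectation, write $A=\sum_{j\ge0}A^{(j)}$, where $A^{(j)}$ contains the rows produced in round $j$. Different levels use disjoint rows and columns. Thus $\|A^{(j)}\|_{\rm op}\le2(1+1/2)=3$, and $A^{(j)}$ has at most $2^{-j}n$ nonzero rows. By (T4), the expectation is at most $C\Lambda\sum_j\sqrt{2^{-j}n}$.

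For the second, the diagonal of $A$ vanishes, so (T4) lets us replace $A\zeta$ by $A\zeta'$. Conditioning on $\zeta'$ and applying (T4) again gives $C\Lambda\sqrt n\,E\max_i|(A\zeta')_i|$. Now (9) completes the proof. ∎

### 7.6 Proof of Proposition 1

The model has Rademacher complexity $O(m^{-1/2})$ on any $m$ points, so it has exponent $2$. Use the same construction with $q=2$ and $C_1=1$. Take $B$ to be the projection onto the top $\lfloor k\rfloor$ eigenvectors of the kernel matrix on $J$.

The remaining eigenvalues are at most $Cm/k$. Hence $|(\mathrm{Id}-B)\Delta|^2\le Cm/k$ for every $\Delta\in2G$. A round therefore contributes at most $C\sqrt{Lm}/t$, which is the right side of (12) with $q=2$ and $\theta=1/2$. The rest of Section 7.5 applies, and the $d_i^2$ terms now contribute $L^Cn^{-1/2}$. ∎

### 7.7 Proof of Theorem 3

*Part (a).* The bound $cn^{-1/2}$ follows from Le Cam's two-point argument, applied to the constant posteriors $1/2\pm cn^{-1/2}$ and the loss $1\{y=+1\}$.

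For the other term, apply Lemma 2 with
$$\alpha=c'n^{-1/(2+q+\kappa)},\qquad\pi=t^\kappa,\qquad N=\lceil n\pi\alpha^2\rceil.$$
For small $c'$ we have $N+1\le v(\alpha)$. The resulting distributions satisfy (1), and the error is at least $t^{1+\kappa}/100$.

*Part (b).* The domain is a disjoint union of finite blocks, one for each $n$. Block $n$ has $N=\lceil8n/\sigma\rceil$ points. Put $\tau_n=n^{-1/(q+\min\{q,2\})}$ and $\mu=c\tau_n$, with $c$ small.

*A cube of distributions.* For $\xi\in\{\pm1\}^N$, place on $(x_j,+1)$ and $(x_j,-1)$ the masses
$$\frac{1/2+\rho_{-1}\mu\xi_j}{N}\qquad\text{and}\qquad\frac{1/2-(1-\rho_{+1})\mu\xi_j}{N}.$$
Their total is $1-\gamma\mu\bar\xi$, where $\bar\xi$ is the average of the $\xi_j$. Normalizing gives $D_\xi$, which has $1/4\le\eta\le3/4$ and
$$\sum_j\xi_jD_\xi(x_j,+1)\ge\sigma\mu/2-|\bar\xi|.\tag{13}$$

Before normalization, the noisy mass of $(x_j,+1)$ does not depend on $\xi$. That of $(x_j,-1)$ is a constant minus $\gamma\mu\xi_j/N$. Raising $\xi_j$ from $-1$ to $+1$ can therefore increase the probability $P_\xi(\mathbf s)$ of a noisy sample only through the normalization, and by a factor of at most $e^{4n\mu/N}$. For uniform $\xi$, this implies
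$$E_\xi[\xi_jP_\xi(\mathbf s)]\le\frac{2n\mu}N\,E_\xi P_\xi(\mathbf s)\le\frac{\sigma\mu}4\,E_\xi P_\xi(\mathbf s).\tag{14}$$

*Replacing the cube by a code.* Let $P_0$ be the law of the noisy sample when $\mu=0$. The likelihood ratio of one observation is $1+O(\mu)$, so
$$\sum_{\mathbf s}P_\xi(\mathbf s)^2/P_0(\mathbf s)\le e^{Cn\mu^2}.$$
Draw a list $\mathcal C_n$ of $M=\lceil N^4e^{Cn\mu^2}\rceil$ independent uniform sign vectors, and write $E_{\mathcal C}$ for the average over the list. Consider
$$E_{\mathcal C}|\bar\xi|+\sum_j\sum_{\mathbf s}\big|(E_{\mathcal C}-E_\xi)[\xi_jP_\xi(\mathbf s)]\big|.\tag{15}$$
By the Cauchy–Schwarz inequality, its expectation is at most
$$N^{-1/2}+N\sqrt{e^{Cn\mu^2}/M}\le2N^{-1/2}.$$
Fix a list for which (15) is at most $2N^{-1/2}$. Since $q>1$, we have $\log(2M)\le Cn\tau_n^2$.

*The model.* Let $K$ be the closed symmetric convex hull of the constant $1$ and all functions $\tau_n\xi$, for $n\ge2$ and $\xi\in\mathcal C_n$, each extended by zero outside its block. The noisy posterior of $D_\xi$ has the form $r+r'\xi_j$, with $r\in I$ and $|r'|\le C\mu$. For small $c$ we have $r+|r'|/\tau_n\le1$. Hence $D_\xi\in\mathcal P_\kappa(K)$ for $\xi\in\mathcal C_n$.

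To bound $v$, take any $m$ points, with $m_n$ of them in block $n$. The maximal inequality for random signs shows that we can choose signs on these $m_n$ points whose inner product with every $\tau_n\xi$, $\xi\in\mathcal C_n$, has absolute value at most
$$C\min\{\tau_nm_n,\ \tau_n^2\sqrt{nm_n}\}\le Cm_n^{1-1/q}\le Cm^{1-1/q}.$$
For $q\le2$, the first inequality follows from the second entry and $m_n\le Cn$. For $q>2$, it follows from the geometric mean of the entries with weights $1-2/q$ and $2/q$.

Now suppose that $2m$ points are shattered at scale $\alpha$. Choose such signs on each half. Some linear combination $y$ of the two sign vectors has coordinate sum zero and $\|y\|_1=m$. Then
$$\alpha m\le\sup_{g\in K}\langle y,g\rangle\le Cm^{1-1/q}.$$
Thus $K$ has exponent $q$.

*The lower bound.* Suppose that a weighting has error at most $\epsilon$. Define $W_j$ as in Section 7.2, and put $W_j'=W_j/\max\{1,\sum_lW_l\}$. The loss $1\{y=+1\}$ shows that $E\sum_j|W_j-W'_j|\le\epsilon$. Applying the error bound to the indicators of the two sets $\{(x_j,+1):\xi_j=\pm1\}$, and using (13), gives
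$$E\sum_j\xi_jW'_j\ge\sigma\mu/2-|\bar\xi|-3\epsilon\quad\text{under }D_\xi,\ \xi\in\mathcal C_n.$$
Average over $\mathcal C_n$. Since $W'_j\ge0$ and $\sum_jW'_j\le1$, (14) and (15) yield
$$\sigma\mu/2-3\epsilon\le\sigma\mu/4+2N^{-1/2}.$$
As $N^{-1/2}=o(\tau_n)$, we conclude that $\epsilon\ge c\tau_n$ for large $n$. ∎

### 7.8 Proof of Proposition 2

We project all estimated rates onto the triangle $\rho_{\pm1},\gamma\ge\sigma$. On this triangle, the formulas for the weights are bounded and Lipschitz in the rates. We may therefore ignore an event of probability $Ce^{-cn}$, and assume that each kind of anchor occurs at least $an/2$ times in the sample and at least $an/4$ times in $H$.

Let $\tilde\rho_{-1}$ be the $\lceil an/4\rceil$-th smallest $\tilde p_i$, and let $1-\tilde\rho_{+1}$ be the $\lceil an/4\rceil$-th largest. Let $\delta$ be the larger of their errors. Before projection, $\delta>u$ implies that at least $an/4$ indices have $d_i>u$. Thus the numbers $d_i+\delta$ satisfy both bounds of Lemma 1, with new constants. This proves the assertion for Theorem 1.

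For the other two results, carry out Step 1 with the rates $\tilde\rho_{\pm1}$, which do not use the labels in $H$. If Steps 2 and 3 used the true rates, Section 7.5 would apply with $d_i+\delta$ in place of $d_i$. In particular, the part $H_0^-$ of $H_0$ assigned to the lower endpoint satisfies
$$E\sum_{i\in H_0^-}(p_i-\rho_{-1})\le L^Cnt_0^{1+\kappa}.$$

Let $\hat\rho_{-1}$ be the mean of $Z_i$ over $H_0^-$ if $\#H_0^-\ge an/8$, and let it be $\tilde\rho_{-1}$ otherwise. The second case requires $d_i+\delta>t_0$ for at least $an/8$ indices, so it has probability at most $L^Ct_0^\kappa$. Its contribution to the expected error is at most
$$L^Ct_0^{1+\kappa}+E[\delta\,1\{\delta>t_0\}]\le L^Ct_0^{1+\kappa}.$$
In the first case, the conditional variance of the mean is at most $C/n$. Hence
$$E|\hat\rho_{-1}-\rho_{-1}|\le Cn^{-1/2}+L^Ct_0^{1+\kappa}.$$
Define $\hat\rho_{+1}$ symmetrically. Using $\hat\rho_{\pm1}$ in Steps 2 and 3 changes each weight by at most $C\max_y|\hat\rho_y-\rho_y|$, which is absorbed by the claimed bounds. ∎

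## 8 Conclusions and Future Work

We have determined how well a noisy sample can be reweighted before the loss is chosen. For every convex symmetric model, plug-in importance weights are minimax optimal up to constants. When near-anchors are rare, better weights exist for all models of exponent below $2$ and for all kernel balls, and we have found the optimal exponents.

Some questions remain. The logarithms in Theorem 2 have not been optimized. The weights use $q$ and $\kappa$, and we make no claim about running time. Finally, Proposition 1 and Theorem 3(b) show that the exponent of a model does not always determine its individual rate when $\kappa>0$. It would be useful to find a parameter that does.
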